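\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scan}{\textnormal{\textsc{Scan}}}

\title{Optimal approximation of generalized budgeted submodular\\ set function maximization in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized budgeted submodular set function maximization, one opens bins and assigns elements to them, paying for both from a common budget, in order to maximize a monotone submodular function of the assigned elements. Cellinese, D'Angelo, Monaco and Velaj approximate this problem in polynomial time within $\frac{\rho}{2}-\epsilon$, where $\rho=1-e^{-(1-1/e)}\approx0.4685$. No constant above $\rho$ is achievable unless $P=NP$.

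We give a deterministic $(\rho-\epsilon)$-approximation algorithm that, for every fixed $\epsilon>0$, takes time linear in the number of bin--element pairs. It makes no assumption on the costs. A second deterministic algorithm attains the factor $\rho$ itself, with no $\epsilon$, in polynomial time.

If the budget may be exceeded by a fixed factor $\beta\ge1$, the second algorithm guarantees $1-e^{-(1-1/e)\beta}$. We prove that, for every $\beta$, any larger constant requires superpolynomially many evaluations of the function.
\end{abstract}

\section{Introduction}

Maximum coverage asks for $k$ sets of a given family whose union is as large as possible. Its approximability is settled: the greedy algorithm achieves $1-\frac1e$~\cite{NWF78}, and any better constant is $NP$-hard to achieve~\cite{F98}. The same factor can be obtained when the sets have costs~\cite{KMN99}, and even for an arbitrary monotone submodular function under a knapsack constraint~\cite{S04}. For additive profits it can also be obtained, up to $\epsilon$, when each element has a cost that depends on the set covering it~\cite{CK08}.

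Cellinese, D'Angelo, Monaco and Velaj~\cite{CDMV18} combined the last two extensions in the Generalized Budgeted submodular set function Maximization problem (GBSM). Here an element can be selected only by assigning it to an open bin. Opening a bin has a cost, every assignment has a cost, and the total must respect a budget $k$. The profit is a monotone submodular function of the selected elements. GBSM contains the non-stochastic version of adaptive seeding~\cite{SS13,BPRSS16} with knapsack constraints. For that problem Rubinstein, Seeman and Singer~\cite{RSS15} proved that it is $NP$-hard to achieve a constant factor larger than
\[
\rho=1-e^{-\alpha}\approx 0.4685,\qquad\text{where }\alpha=1-\tfrac1e .
\]
The symbols $\alpha$ and $\rho$ denote these two constants throughout.

The main theorem of~\cite{CDMV18} gives the factor $\frac12(1-e^{-\gamma})$, provided that the best ratio of marginal profit to cost within one bin can be approximated within $\gamma$. For general costs this yields $\frac\rho2-\epsilon\approx0.234$. With $n$ elements, $m$ bins and smallest positive cost $\hat c$, the algorithm solves $O(\frac1\epsilon mn\log\frac{k}{\hat c})$ submodular knapsack problems. Closing the gap of $\frac12$ is the main question left open in~\cite{CDMV18}.

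\subsection{Our results}

We improve both the approximation factor and the running time to the best possible. Let $N\le mn$ be the number of bin--element pairs of finite cost.

In Section~\ref{sec:layer} we give a deterministic $(\rho-\epsilon)$-approximation algorithm for GBSM that uses $2^{O(\epsilon^{-3}\log(1/\epsilon))}N$ oracle calls and arithmetic operations (Theorem~\ref{th:linear}). The bound has no logarithmic factor in $N$ and does not depend on the magnitude of the costs. Linear time is necessary, since only one of the $N$ pairs may be affordable. The dependence on $\epsilon$ makes the result a theoretical one. The subroutines of the algorithm are built in Sections~\ref{sec:step} and~\ref{sec:estimate}.

In Section~\ref{sec:exact} we show that the threshold is attained: a deterministic polynomial-time algorithm has approximation factor $\rho$ with no additive loss (Corollary~\ref{cor:exact}). It enumerates only two pairs and four bins. The same method removes the factor $\frac12$ in the particular case studied in~\cite[Section~4]{CDMV18}. With budget $\beta k$ it guarantees $1-e^{-\alpha\beta}$, whereas the bi-criterion guarantee of~\cite{CDMV18} is $\frac12(1-e^{-\alpha\beta})-\epsilon$.

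In Section~\ref{sec:lower} we prove that $1-e^{-\alpha\beta}$ is optimal for every $\beta\ge1$ in the value oracle model, with no complexity assumption (Theorem~\ref{th:lower}).

\subsection{Related work}

The constant $\rho$ comes from~\cite{RSS15}, where the hardness bound is described as tight and constant-factor algorithms are given for the stochastic seeding problem. We claim no novelty for the constant. Our contribution is to approach it in linear time, and to reach it exactly, with arbitrary costs and a strict budget.

Without opening costs, GBSM is submodular maximization under a knapsack constraint. For this case Ene and Nguyen~\cite{EN19}, building on~\cite{BV14}, obtain $1-\frac1e-\epsilon$ with a randomized algorithm that makes $(1/\epsilon)^{O(1/\epsilon^4)}n\log n$ oracle calls. Li, Feldman, Kazemi and Karbasi~\cite{LFKK22} obtain $\frac12-\epsilon$ in linear time. See~\cite{Faster26} for a recent account. Section~\ref{sec:layer} follows the plan of~\cite{EN19}: guess the marginal values of the valuable parts of an optimum, add cheapest substitutes for them fractionally, and add the rest integrally. In our setting each part is itself the solution of an $NP$-hard problem with an unknown budget. We therefore recast the plan as a reduction between covering problems, which can be applied to its own output.

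The procedure \Scan{} of Section~\ref{sec:step} uses decreasing thresholds~\cite{BV14}. Inside one bin, its guarantee is the known bound for maximizing a submodular function minus a linear cost~\cite{SVW17,HFWK19}, proved along the lines of~\cite{JYY21,ZBP24}. Merging elements to save oracle calls appears in~\cite{K21}; we use it recursively to determine the scale of an unknown budget. Section~\ref{sec:estimate} adapts the one-pass estimators of~\cite{K21,LFKK22}. Enumerating valuable elements, as in Section~\ref{sec:exact}, goes back to~\cite{KMN99,S04}, and two elements suffice for a knapsack constraint~\cite{FNS23}. The conclusion of~\cite{CDMV18} suggests enumeration for GBSM and notes the obstacle that a greedy step adds many elements at once. Section~\ref{sec:lower} applies the hiding technique of~\cite{NW78,V13} on two levels.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a set $X$ of elements, a set $S$ of bins, opening costs $c(s)\ge0$, assignment costs $c(s,x)\in[0,\infty]$, a budget $k$, and a monotone submodular function $f:2^X\to\mathbb R_{\ge0}$. The task is to maximize $f(X')$ over $S'\subseteq S$ and $X'\subseteq X$ subject to
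\[
\sum_{s\in S'}c(s)+\sum_{x\in X'}\min_{s\in S'}c(s,x)\le k .
\]
The input lists the pairs of finite cost, and $f$ is given by a value oracle. An arithmetic operation, a comparison, the computation of $\lceil\log_2t\rceil$ and an oracle call each count as one step. As usual, we do not charge for writing down the set passed to the oracle.

It is convenient to select pairs instead of elements. Let $U$ be the set of pairs $(s,x)$ with $c(s)+c(s,x)\le k$, and let $U_s$ be the set of those with bin $s$. For $u=(s,x)$ put $b(u)=c(s,x)$. For $Z\subseteq U$ put
\[
b(Z)=\sum_{u\in Z}b(u),\qquad c(Z)=b(Z)+\sum_{s:\,Z\cap U_s\ne\emptyset}c(s),
\]
and let $f(Z)$ be the value of the set of elements that occur in $Z$. Then $f$ is monotone and submodular on $U$, and $c$ is monotone and subadditive. Assigning each selected element to its cheapest open bin shows that GBSM is equivalent to computing $\OPT=\max\{f(Z):c(Z)\le k\}$. A guarantee for $f-f(\emptyset)$ implies the same guarantee for $f$, so we assume $f(\emptyset)=0$. We also assume $k>0$ and $\OPT>0$, the other cases being trivial.

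A \emph{system} is any finite set $U$, divided into nonempty bins, with a cost function of the above form. From now on $N=|U|$. A system is \emph{flat} if all its opening costs are zero. We put $\gamma_U=1$ for a flat system and $\gamma_U=\alpha$ otherwise. A \emph{block} is a subset of one bin. The \emph{blocks of $Z$} are the nonempty sets $Z\cap U_s$; their costs add up to $c(Z)$.

A \emph{valuation} is a monotone submodular function $g$ with $g(\emptyset)=0$. We write $g(T\mid Z)=g(T\cup Z)-g(Z)$. If $g$ is a valuation, then so are $g(\cdot\mid Z)$ and $\min\{g,w\}$ for $w\ge0$. Averages of valuations are valuations.

\begin{lemma}\label{lem:order}
Let $g$ be a valuation and $K\ge1$ an integer. Any finite family of sets, padded with empty sets if necessary, can be numbered $O_1,O_2,\dots$ so that $P=O_1\cup\dots\cup O_K$ satisfies $g(O_j\mid P)\le g(P)/K$ for all $j$.
\end{lemma}
\begin{proof}
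Repeatedly choose a set of largest marginal value with respect to the union of the earlier ones. The first $K$ marginal values add up to $g(P)$. By submodularity each of them is at least $g(O_j\mid P)$, for every $j$.
\end{proof}

The next section uses two notions. Fix an integer $L\ge40$ and put $\delta=1/L$.

A \emph{$\gamma$-cover routine} for a family $\mathcal F\subseteq2^U$ receives a valuation $g$ and a target $w>0$. It either fails or returns a set $T\subseteq U$ with $g(T)\ge\gamma w$. Moreover, whenever $O\in\mathcal F$ has $g(O)\ge w$, the routine does not fail and $c(T)\le c(O)$. Thus it may lose value, but it never overspends.

A \emph{step list} for a valuation $g\le1$ is a list of subsets of $U$ with the following property. For all $P,R\subseteq U$ such that every block $B$ of $R$ has $g(B\mid P)\le\delta^2$, the list contains a set $Q$ with
\begin{equation}\label{eq:step}
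c(Q)\le\delta\,c(R)\qquad\text{and}\qquad g(Q)\ge\delta\bigl(\gamma_U\,g(R\mid P)-6\delta\bigr).
\end{equation}

\section{Layered greedy algorithm}\label{sec:layer}

Here we prove the main theorem, using two facts established in the next sections. A step list of size $O(L^3)$ can be computed in $O(L^3N)$ time (Theorem~\ref{th:step}), and a number $\Phi$ with $\Phi/24\le\OPT\le4\Phi$ can be computed in $O(N)$ time (Theorem~\ref{th:estimate}).

Algorithm~\ref{alg:layer} turns a cover routine $\mathcal A$ for blocks into a cover routine for all sets. It maintains a set $G$ and a table of sets $T_{j,i}$ with $K=L^2$ rows and $L$ columns. Row $j$ collects substitutes for the $j$-th block of an unknown solution, and $G$ replaces the blocks after the first $K$. A vector $\xi\in\{1,\dots,L\}^K$ picks one entry in each row. With $h=\min\{1,g/w\}$ and $\xi$ uniformly distributed, the current state defines
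\[
Z_\xi=G\cup\bigcup_{j=1}^KT_{j,\xi_j},\qquad H=\E\,h(Z_\xi),\qquad \bar h(T)=\E\,h(T\mid Z_\xi).
\]
The function $\bar h$ is a valuation bounded by $1$, and it is evaluated exactly with $2L^K$ calls to $g$. The word ``guess'' means that all the possibilities are explored in separate branches.

\begin{algorithm}[ht]
\KwIn{a valuation $g$, a target $w$, a $\gamma$-cover routine $\mathcal A$ for blocks}
$G:=\emptyset$, and $T_{j,i}:=\emptyset$ for all $j,i$\;
\For{$i:=1$ \KwTo $L$}{
  \For{$j:=1$ \KwTo $K$}{
    Guess $w'\in\{0,\delta^3,2\delta^3,\dots,1\}$\;\label{l:guess}
    If $w'>0$, set $T_{j,i}:=\mathcal A(\bar h,w')$, abandoning the branch if $\mathcal A$ fails\;\label{l:slot}
  }
  Compute a step list for $\bar h$, guess a member $Q$, and set $G:=G\cup Q$\;\label{l:step}
}
Over all completed branches and all $\xi$, return a cheapest $Z_\xi$ with $h(Z_\xi)\ge1-e^{-\gamma}-8\delta$, or fail if there is none\;
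\caption{Layered Greedy}\label{alg:layer}
\end{algorithm}

There are $L(K+1)$ guesses, each with $O(L^3)$ possibilities. Hence, if $\mathcal A$ takes $tN$ steps with $t\ge1$, then Algorithm~\ref{alg:layer} takes $L^{O(L^3)}tN$ steps.

\begin{lemma}\label{lem:layer}
If $0<\gamma\le\gamma_U$, then Algorithm~\ref{alg:layer} is a $(1-e^{-\gamma}-8\delta)$-cover routine for $2^U$.
\end{lemma}
\begin{proof}
A returned set has the required value by construction. Let $g(O)\ge w$, so that $h(O)=1$. We show that some branch produces a set of the required value and of cost at most $c(O)$.

Number the blocks of $O$ by Lemma~\ref{lem:order}, applied to $h$. Put $P=O_1\cup\dots\cup O_K$ and $R=O\setminus P$. In every state, each block $B$ of $R$ has $\bar h(B\mid P)\le h(B\mid P)\le\delta^2$. Consider the branch in which line~\ref{l:guess} takes the largest $w'\le\bar h(O_j)$, and line~\ref{l:step} takes a set that satisfies~\eqref{eq:step} for $\bar h$, $P$ and $R$. Here $\mathcal A$ never fails, $c(T_{j,i})\le c(O_j)$ for all $j,i$, and $c(G)\le L\delta\,c(R)=c(R)$. Therefore every $\xi$ satisfies
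\[
c(Z_\xi)\le c(R)+\sum_{j=1}^Kc(O_j)=c(O).
\]

Next we bound the growth of $H$. Suppose that line~\ref{l:slot} writes $T$ into the empty entry $(j,i)$. Let $Z'_\xi\subseteq Z_\xi$ be the union that omits row $j$. It is independent of $\xi_j$, and before the step it equals $Z_\xi$ whenever $\xi_j=i$. So $H$ grows by
\[
\delta\,\E\,h(T\mid Z'_\xi)\ \ge\ \delta\,\bar h(T)\ \ge\ \delta\bigl(\gamma\bar h(O_j)-\delta^3\bigr).
\]
This bound also holds when $w'=0$ and $T=\emptyset$. In line~\ref{l:step}, $H$ grows by $\bar h(Q)\ge\delta(\gamma\bar h(R\mid P)-6\delta)$.

Let $H_i$ and $\bar h_i$ refer to the end of iteration $i$ of the outer loop, with $H_0=0$. The sets $Z_\xi$ only grow, so $\bar h(O_j)$ and $\bar h(R\mid P)=\E\,h(R\mid Z_\xi\cup P)$ only decrease. Using $K\delta^4=\delta^2$, we get
\[
H_i-H_{i-1}\ge\gamma\delta\Bigl(\sum_{j=1}^K\bar h_i(O_j)+\bar h_i(R\mid P)\Bigr)-7\delta^2\ge\gamma\delta\,\bar h_i(O)-7\delta^2 .
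\]
Since $\bar h_i(O)=1-H_i$, this gives $1-H_i\le(1-H_{i-1})/(1+\gamma\delta)+7\delta^2$. Hence
\[
1-H_L\le(1+\gamma\delta)^{-L}+7\delta\le e^{-\gamma+\gamma^2\delta/2}+7\delta\le e^{-\gamma}+8\delta .
\]
Some $\xi$ has $h(Z_\xi)\ge H_L$, which completes the proof.
\end{proof}

We apply the lemma twice, first inside each bin and then across the bins.

\begin{theorem}\label{th:linear}
For every $\epsilon\in(0,\rho)$, GBSM has a deterministic $(\rho-\epsilon)$-approximation algorithm that runs in $2^{O(\epsilon^{-3}\log(1/\epsilon))}N$ time.
\end{theorem}
\begin{proof}
Let $L=\max\{40,\lceil17/\epsilon\rceil\}$. Regard a bin $U_s$ as a flat system with cost $b$, in which every pair is a bin of its own. Returning a cheapest pair of value at least $w$ is a $1$-cover routine for the blocks of this system. Lemma~\ref{lem:layer} thus gives an $(\alpha-8\delta)$-cover routine for $2^{U_s}$ with respect to $b$. Sets of positive value are nonempty, and $c=b+c(s)$ on the nonempty subsets of $U_s$. So it is also a cover routine with respect to $c$.

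Running this routine in every bin and keeping a cheapest answer is an $(\alpha-8\delta)$-cover routine for the blocks of $U$. It takes $L^{O(L^3)}\sum_s|U_s|=L^{O(L^3)}N$ steps. A second application of Lemma~\ref{lem:layer} gives a cover routine for $2^U$ that takes $L^{O(L^3)}N$ steps and has factor
\[
1-e^{-(\alpha-8\delta)}-8\delta\ge\rho-16\delta .
\]
Run it on $f$ for the $O(L)$ targets $w=(1+\delta)^i\Phi/24\le4\Phi$, $i\ge0$, and output the most valuable answer of cost at most $k$. One target lies between $(1-\delta)\OPT$ and $\OPT$. Its answer costs at most $k$ and has value at least $(\rho-16\delta)(1-\delta)\OPT\ge(\rho-\epsilon)\OPT$.
\end{proof}

\section{Computing a step list}\label{sec:step}

The basic tool is Algorithm~\ref{alg:scan}, which visits each bin once. It fills the bin tentatively with thresholds that decrease to $\tau>0$, and keeps the result if the gain also pays for the opening cost. It takes $O(JN)$ steps. We regard its output as a sequence, ordered by time of insertion.

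\begin{algorithm}[ht]
\KwIn{a valuation $g$, a threshold $\tau>0$, an integer $J\ge2$}
$Q:=\emptyset$\;
\ForEach{bin $s$}{
  $T:=\emptyset$\;
  \For{$i:=1$ \KwTo $J$}{
    \ForEach{$u\in U_s\setminus T$}{
      \lIf{$g(u\mid Q\cup T)>\frac Ji\,\tau\, b(u)$}{append $u$ to $T$}
    }
  }
  \lIf{$g(T\mid Q)\ge\tau\,(c(s)+b(T))$}{append $T$ to $Q$}\label{l:accept}
}
\Return $Q$\;
\caption{\Scan}\label{alg:scan}
\end{algorithm}

\begin{lemma}\label{lem:scan}
The output $Q$ of \Scan{} has the following properties.
\begin{enumerate}
\item[(a)] $g(Q)\ge\tau c(Q)$, and every prefix $Q'$ of $Q$ has $g(Q')\ge\tau c(Q')-\tau\max_uc(\{u\})$.
\item[(b)] Every block $B$ has $(\gamma_U-\frac1J)\,g(B\mid Q)\le\tau c(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every appended block $T$ gains at least $\tau c(T)$, and every appended pair $u$ gains at least $\tau b(u)$. So in a prefix only the opening cost of the last bin can be unpaid. This proves (a).

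For (b), let $\emptyset\ne B\subseteq U_s$. Let $Q_0$ be the set $Q$ before bin $s$ is visited, and let $T_i$ be the set $T$ after pass $i$. Each pair of $B\setminus T_i$ was refused in pass $i$. By submodularity,
\begin{equation}\label{eq:refused}
g(B\mid Q_0\cup T_i)\le\tfrac Ji\,\tau\, b(B).
\end{equation}
If the test in line~\ref{l:accept} succeeds, as it always does in a flat system, then~\eqref{eq:refused} with $i=J$ gives $g(B\mid Q)\le\tau b(B)$.

Suppose that the test fails. Put $y_0=0$, $y_i=g(T_i\mid Q_0)$ and $z=g(B\mid Q_0)$. The insertion rule gives
\[
\tau b(T_J)\le\sum_{i=1}^J\frac iJ(y_i-y_{i-1})=y_J-\frac1J\sum_{i=1}^{J-1}y_i .
\]
The failure of the test therefore implies $\tau c(s)>\frac1J\sum_{i<J}y_i$. By~\eqref{eq:refused} we have $y_i\ge\varphi(i/J)$ for $i\ge1$, where $\varphi(t)=\max\{0,z-\tau b(B)/t\}$. Since $\varphi$ is nondecreasing and lies between $0$ and $z$,
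\[
\tau c(s)>\int_0^1\varphi(t)\,dt-\frac zJ\ge\int_{1/e}^1\Bigl(z-\frac{\tau b(B)}t\Bigr)dt-\frac zJ=\Bigl(\alpha-\frac1J\Bigr)z-\tau b(B).
\]
The claim follows because $g(B\mid Q)\le z$.
\end{proof}

To choose $\tau$ we need the order of magnitude of the cost $c(R)$ in~\eqref{eq:step}, which may be arbitrarily small compared with $k$. A direct binary search would need a number of scans that grows with $N$. The next lemma avoids this by first solving a smaller system.

\begin{lemma}\label{lem:scale}
Let $g$ be a valuation with $g(U)\ge2z>0$, and let $C=\min\{c(R):g(R)\ge2z\}$. A set $Z$ with $g(Z)\ge z$ and $c(Z)\le8C$ can be computed in $O(N)$ time.
\end{lemma}
\begin{proof}
Replace $g$ by $\min\{g,2z\}$, and let $R$ attain $C$. Call $Z$ a \emph{$\lambda$-estimate} if $g(Z)\ge z$ and $c(Z)\le\lambda C$.

\emph{Refining an estimate.} Let $Z$ be a $\lambda$-estimate. If $c(Z)=0$ we are done. Otherwise run \Scan{} with $\tau=4z/c(Z)$ and $J=8$, and note that $\alpha-\frac18>\frac12$. If $g(Q)\ge z$, then $Q$ is a $\frac\lambda2$-estimate, because $c(Q)\le2z/\tau=c(Z)/2$ by Lemma~\ref{lem:scan}(a). If $g(Q)<z$, then summing Lemma~\ref{lem:scan}(b) over the blocks of $R$ gives $z<g(R\mid Q)\le2\tau C$, that is, $c(Z)<8C$. So at most $\lceil\log_2\lambda\rceil$ scans produce an $8$-estimate. It remains to find an $O(1)$-estimate.

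\emph{Rounding.} Let $\kappa$ be the least number for which $\{u:c(\{u\})\le\kappa\}$ has value $2z$. Binary search with linear-time median selection finds it in $O(N)$ steps. This set costs at most $N\kappa$, and $R$ contains a pair with $c(\{u\})\ge\kappa$. Hence $\kappa\le C\le N\kappa$. If $\kappa=0$, or if $N$ is below a suitable absolute constant, this set is an $O(1)$-estimate.

Otherwise delete the pairs with $c(\{u\})>N\kappa$, none of which is in $R$. Let $t^+$ denote the least number $2^i\kappa/N\ge t$ with $i$ a nonnegative integer. Replace every $b(u)$ by $b(u)^+$. The cost of $R$ becomes at most $2C+\kappa\le3C$.

\emph{Merging.} Using the rounded costs, we build a coarse system whose items are disjoint sets of pairs.
\begin{enumerate}
\item In each bin, match pairs of equal cost two by two for as long as possible. Each couple becomes one item of this bin, and its cost is the sum of the two costs. The bin keeps its opening cost.
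\item The unmatched pairs of bin $s$ have distinct costs. Those with $b(u)\le c(s)$, if any, form one \emph{bundle}; their costs add up to at most $2c(s)$. Every other unmatched pair forms a bundle alone. A bundle $T$ receives the price $(c(s)+b(T))^+$. This is at most $6c(s)$ in the first case and at most $4b(T)$ in the second.
\item Move all the bundles to one new bin of opening cost zero, and match bundles of equal price two by two for as long as possible. Each couple and each unmatched bundle becomes an item, whose cost is its total price.
\end{enumerate}
All rounded costs and prices lie in $[\kappa/N,8N\kappa]$, so they take $O(\log N)$ values. The matchings can thus be found in $O(N)$ time with a table indexed by the exponent. All but $O(\log N)$ items contain at least two pairs, so there are at most $N/2+O(\log N)\le3N/4$ items.

Define the value of a set of items as the value of their union; this is a valuation. The coarse cost of a set of items is at least the original cost of their union. Conversely, let $B\subseteq U_s$ be a block of $R$. The items that meet $B$ have coarse cost at most $c(s)+12c(s)+8b(B)$, which is at most $13$ times the rounded cost of $B$. Hence the coarse system has a set of value $2z$ and cost at most $39C$. A recursive call on it yields a $312$-estimate for the original system.

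Apart from the recursive call we spend $O(N)$ steps. The sizes decrease geometrically, so the total is $O(N)$.
\end{proof}

\begin{theorem}\label{th:step}
For every valuation $g\le1$, a step list of size $O(L^3)$ can be computed in $O(L^3N)$ time.
\end{theorem}
\begin{proof}
The list contains $\emptyset$. If $g(U)\ge2\delta$, it also contains the set $Z$ of Lemma~\ref{lem:scale} for $z=\delta$. If moreover $c(Z)>0$, consider the $O(L\log L)$ thresholds
\[
\tau=\delta^2(1+\delta)^i/c(Z)\le8/c(Z),\qquad i\ge0 .
\]
For each of them, run \Scan{} with $J=L$ on the pairs with $\tau c(\{u\})\le\delta^2$. For each $j=0,\dots,L$, add to the list the longest prefix $Q'$ of the output with $\tau c(Q')\le j\delta^2$. The bounds on size and time follow.

Let $P$ and $R$ be as in the definition of a step list. Put $r=g(R\mid P)\le1$, $q=c(R)$ and $\gamma=\gamma_U$. If $r\le6\delta$, then $\emptyset$ satisfies~\eqref{eq:step}. Otherwise $g(R)\ge2\delta$, so $c(Z)\le8q$. If $c(Z)\le\delta q$, then $Z$ satisfies~\eqref{eq:step}. We may therefore assume $0<c(Z)/8\le q<c(Z)/\delta$.

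Since $\delta\le(\gamma-\delta)(r-\delta)\le1$, the number $(\gamma-\delta)(r-\delta)/q$ lies between $\delta^2/c(Z)$ and $8/c(Z)$. So one of the thresholds satisfies
\begin{equation}\label{eq:tau}
\gamma r-3\delta\ \le\ (1-\delta)(\gamma-\delta)(r-\delta)\ \le\ \tau q\ \le\ (\gamma-\delta)(r-\delta).
\end{equation}
Let $Q$ be the output for this threshold. Every block $B$ of $R$ satisfies
\[
(\gamma-\delta)\,g(B\mid P\cup Q)\le\tau c(B).
\]
Indeed, if $B$ contains a pair that was excluded from the scan, then $g(B\mid P)\le\delta^2<\tau c(B)$, and otherwise Lemma~\ref{lem:scan}(b) applies. Summing over the blocks and using~\eqref{eq:tau} gives $g(R\mid P\cup Q)\le r-\delta$. As $g(R\mid P\cup Q)\ge r-g(Q)$, we conclude that $g(Q)\ge\delta$.

Let $Q'$ be the prefix for $j=\lfloor\tau q/\delta\rfloor\le L$. Then $c(Q')\le\delta q$. If $Q'=Q$, it satisfies~\eqref{eq:step}. Otherwise $\tau c(Q')>(j-1)\delta^2$, because the next pair raises the cost by at most $\delta^2/\tau$. Lemma~\ref{lem:scan}(a) and~\eqref{eq:tau} then give
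\[
g(Q')\ge(j-2)\delta^2\ge\delta(\tau q-3\delta)\ge\delta(\gamma r-6\delta).\qedhere
\]
\end{proof}

\section{Computing an estimate of the optimum}\label{sec:estimate}

The last ingredient of Theorem~\ref{th:linear} is a constant-factor estimate of $\OPT$. We use the following result~\cite[Theorem~3.2]{LFKK22}: for every $\epsilon>0$, maximizing a nonnegative monotone submodular function of $n$ elements under a knapsack constraint has a deterministic $(\frac12-\epsilon)$-approximation algorithm that takes $O(\frac n\epsilon\log\frac1\epsilon)$ time.

\begin{theorem}\label{th:estimate}
A number $\Phi$ with $\Phi/24\le\OPT\le4\Phi$ can be computed in $O(N)$ time.
\end{theorem}
\begin{proof}
Apply the cited algorithm with $\epsilon=\frac16$ to every bin $s$, with budget $k-c(s)$. (If this budget is zero, take all of $U_s$.) Let $M$ be the largest value found. Then $0<M\le\OPT$. Every block of cost at most $k$, and in particular every single pair, has value at most $3M$.

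Start with $G=\emptyset$ and write $y=12M+f(G)$. For each bin in turn, run \Scan{} on that bin alone with $g=\min\{3M,f(\cdot\mid G)\}$, $\tau=y/k$ and $J=8$, and add its output $T$ to $G$. Let $\Phi$ be the final value of $y$.

Consider one step, and let $\Delta=f(T\mid G)$ be its gain. \Scan{} adds no pair once $g$ has reached $3M$, so $\Delta\le6M$. Lemma~\ref{lem:scan}(a) gives $c(T)\le k\Delta/y$. If a fixed optimal solution has the block $B$ in this bin, then Lemma~\ref{lem:scan}(b) gives
\[
f(B\mid G)=g(B)\le g(T)+g(B\mid T)\le\Delta+2\Phi\,c(B)/k .
\]
Summing over the bins and using submodularity, the final set $G$ satisfies $\OPT-f(G)\le f(G)+2\Phi$. Thus $\OPT\le4\Phi$.

If $\Phi\le24M$, then $\OPT\ge\Phi/24$. Otherwise the first value of $y$ that is at least $\Phi/2$ is at most $\Phi/2+6M\le3\Phi/4$. The steps from that moment on have total gain between $\Phi/4$ and $\Phi/2$. They all have $y\ge\Phi/2$, so their total cost is at most $k$. By submodularity the union of their outputs has value at least $\Phi/4$, and hence $\OPT\ge\Phi/4$.
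\end{proof}

\section{Attaining the optimal factor exactly}\label{sec:exact}

We now remove the additive $\epsilon$, using polynomial time. The argument is the same for any budget $\beta k$ with fixed $\beta\ge1$, so we give it in this bi-criterion form. As before, $\OPT$ refers to the budget $k$.

A greedy algorithm loses the block that overflows the budget, and we cannot enumerate whole blocks to make up for it. We enumerate only the \emph{bins} of the most valuable blocks. Once these bins are paid for, their pairs can be bought one at a time, without the loss $\alpha$ incurred in the search for a good block. The resulting surplus pays for the discarded block, provided that the gain of each step is capped.

For a valuation $g$ and a cap $v>0$, a \emph{capped $\gamma$-list} is a list of blocks with two properties:
\begin{enumerate}
\item[(i)] every member $T$ has $g(T)\le\gamma v+\max_ug(\{u\})$;
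\item[(ii)] if $\mu\ge0$ satisfies $\mu\,g(T)\le c(T)$ for every member $T$, then $\mu\gamma\min\{v,g(B)\}\le c(B)$ for every block $B$.
\end{enumerate}
This is a variant of the lists of~\cite{CDMV18}. The second part of the next lemma treats the particular case of~\cite[Section~4]{CDMV18}, using the same small sets.

\begin{lemma}\label{lem:capped}
(a) A capped $\alpha$-list can always be computed in polynomial time.

(b) Let $d\ge1$ be a fixed integer. If $b(T)\ge d\,c(s)$ for every bin $s$ and every $T\subseteq U_s$ with $|T|=d$, then a capped $\frac d{d+1}$-list can be computed in polynomial time.
\end{lemma}
\begin{proof}
(a) In each bin $s$ build a chain $\emptyset=T_0\subset T_1\subset\cdots$. The set $T_{i+1}$ adds to $T_i$ a pair $u\in U_s$ that minimizes $b(u)/g(u\mid T_i)$ among the pairs with $g(u\mid T_i)>0$. Stop when $g(T_i)\ge\alpha v$ or no such pair exists. The list consists of all the sets of all the chains, so (i) holds.

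For (ii), let $B\subseteq U_s$ and $z=\min\{v,g(B)\}>0$. The chain of bin $s$ reaches value at least $\alpha z$. Let $F$ be the piecewise linear function with breakpoints $F(g(T_i))=b(T_i)$. Let $\theta$ be its slope at a point $y$ between $g(T_i)$ and $g(T_{i+1})$. The greedy choice gives $\theta\,g(u\mid T_i)\le b(u)$ for all $u\in B$, and hence $\theta(z-y)\le\theta\,g(B\mid T_i)\le b(B)$. Therefore
\[
F(\alpha z)\le\int_0^{\alpha z}\frac{b(B)}{z-y}\,dy=b(B).
\]
The inequality $\mu y\le c(s)+F(y)$ holds at every breakpoint, so it holds between them as well. At $y=\alpha z$ it gives $\mu\alpha z\le c(B)$.

(b) Let $\gamma=\frac d{d+1}$, and list all the blocks of size at most $d$ that satisfy (i). Let $B$ be a block. If some $T\subseteq B$ with $|T|\le d$ has $g(T)\ge\gamma v$, then a minimal such $T$ is in the list, and $\mu\gamma v\le c(T)\le c(B)$. Otherwise all the subsets of $B$ of size at most $d$ are in the list, which settles the case $|B|\le d$. If $|B|>d$, then every $d$-subset $T$ of $B$ has $\mu g(T)\le c(T)\le b(T)/\gamma$. For a uniformly random $d$-subset we have $\E\,b(T)=\frac d{|B|}b(B)$ and, by submodularity, $\E\,g(T)\ge\frac d{|B|}g(B)$. Hence $\mu\gamma g(B)\le b(B)\le c(B)$.
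\end{proof}

Let $\gamma=\alpha$, or let $\gamma=\frac d{d+1}$ if the condition of Lemma~\ref{lem:capped}(b) holds. This condition is preserved when pairs are deleted or opening costs are set to zero. Define the constants
\[
\eta=e^{-\gamma\beta},\qquad \ell=\Bigl\lfloor\frac{\gamma}{\eta-e^{-\beta}}\Bigr\rfloor+1,\qquad \lambda=\frac{\ell\,(\eta-e^{-\beta})}{\gamma}>1 .
\]
Algorithm~\ref{alg:exact} enumerates up to $\lceil1/\eta\rceil$ pairs and up to $\ell$ bins. For $\gamma=\alpha$ and $\beta=1$ these numbers are $2$ and $4$. Every greedy step adds a new pair, so the running time is polynomial. By subadditivity, every recorded set costs at most $\beta k$.

\begin{algorithm}[ht]
\ForEach{$Y\subseteq U$ with $|Y|\le\lceil1/\eta\rceil$, and set $D$ of at most $\ell$ bins}{
  Let $D'$ consist of $D$ and the bins that meet $Y$, and let $\pi:=b(Y)+\sum_{s\in D'}c(s)$\;
  If $\pi>k$ skip this choice, and otherwise record $Y$\;
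  $f':=f(\cdot\mid Y)$, and $U':=\{u\in U\setminus Y:f'(\{u\})\le\eta f(Y)\}$\;
  Let $c'$ be the cost on $U'$ with the opening costs of $D'$ set to zero\;
  \ForEach{$v=\lambda^if'(\{u\})/\ell>0$ with $u\in U'$ and $0\le i\le\lceil\log_\lambda N\rceil$}{
    $G:=\emptyset$, and $k':=\beta k-\pi$\;
    \While{$g:=f'(\cdot\mid G)$ is not identically zero on $U'$}{
      Compute a capped $\gamma$-list for $U',c',g,v$, and add all singletons of $U'$ to it\;
      Choose a member $T$ with $g(T)>0$ that minimizes $c'(T)/g(T)$\;
      \lIf{$c'(T)>k'$}{leave the while loop}
      $G:=G\cup T$, and $k':=k'-c'(T)$\;
    }
    Record $Y\cup G$\;
  }
}
\Return a recorded set of largest value\;
\caption{Capped Greedy}\label{alg:exact}
\end{algorithm}

\begin{theorem}\label{th:exact}
Algorithm~\ref{alg:exact} returns a set of cost at most $\beta k$ and value at least $(1-e^{-\gamma\beta})\OPT$.
\end{theorem}
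\begin{proof}
Let $O$ be an optimal solution. Lemma~\ref{lem:order}, applied to its single pairs, gives $Y\subseteq O$ with $|Y|\le\lceil1/\eta\rceil$ and $O\setminus Y\subseteq U'$. Apply the lemma again, to $f'$ and the blocks of $O\setminus Y$, with $K=\ell$. Let $P$ be the union of the first $\ell$ blocks, $D$ the set of their bins, and $R$ the union of the other blocks. Put
\[
V=f'(P),\qquad W=f'(P\cup R)=\OPT-f(Y),\qquad p=b(P),\qquad q=c'(R).
\]
Then $\pi+p+q=c(O)\le k$, and so $\beta k-\pi\ge\beta(p+q)$. Every block $B$ of $R$ has $f'(B\mid P)\le V/\ell$.

If $V=0$, then $W=0$ and $Y$ is optimal. Otherwise a most valuable pair $u\in P$ has $f'(\{u\})\le V\le Nf'(\{u\})$. So one of the caps satisfies $V/\ell\le v\le\lambda V/\ell$, and in particular
\begin{equation}\label{eq:cap}
\gamma v\le(\eta-e^{-\beta})V .
\end{equation}
Consider the run with these $Y$, $D$ and $v$. If it ends because $g$ vanishes, then $f'(G)\ge W$ and we are done. So assume that it ends by discarding a block $\hat T$.

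Take any step, including the last, and put $y=f'(G)$ and $\mu=c'(T)/g(T)$. The list contains the singletons of $P$, whose bins are free, so $\mu g(P)\le p$. Every block $B$ of $R$ has $g(B\mid P)\le\min\{v,g(B)\}$, so property (ii) gives $\mu g(R\mid P)\le q/\gamma$. Since $g(P)\ge V-y$ and $g(P\cup R)\ge W-y$, we obtain
\begin{equation}\label{eq:two}
\mu\,(V-y)\le p,\qquad \mu\,(W-y)\le p+q/\gamma .
\end{equation}
Define $\mu(t)=\mu$ for $y\le t<y+g(T)$. Then~\eqref{eq:two} also holds with $t$ in place of $y$. Let $G$ now be the final set, and let $\hat y=f'(G\cup\hat T)$. The total cost of the steps, including the discarded one, is
\[
\int_0^{\hat y}\mu(t)\,dt>\beta k-\pi\ge\beta(p+q).
\]
Put $y_1=(1-e^{-(1-\gamma)\beta})V$ and $y_2=W-\eta(W-y_1)$, so that $y_1<V$ and $y_1\le y_2<W$. If $\hat y\le y_2$, then by~\eqref{eq:two} the integral would be at most
\[
\int_0^{y_1}\frac{p}{V-t}\,dt+\int_{y_1}^{y_2}\frac{p+q/\gamma}{W-t}\,dt=(1-\gamma)\beta p+\gamma\beta\Bigl(p+\frac q\gamma\Bigr)=\beta(p+q),
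\]
a contradiction. Hence
\[
\hat y>y_2=(1-\eta)W+(\eta-e^{-\beta})V .
\]
By property (i) and the definition of $U'$, we have $f'(\hat T\mid G)\le\gamma v+\eta f(Y)$; this also holds if $\hat T$ is one of the added singletons. Together with~\eqref{eq:cap}, this gives
\[
f(Y\cup G)=f(Y)+\hat y-f'(\hat T\mid G)\ge(1-\eta)\bigl(f(Y)+W\bigr)=(1-\eta)\OPT.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:exact}
GBSM has a deterministic polynomial-time $\rho$-approximation algorithm. Under the condition of Lemma~\ref{lem:capped}(b), it also has one with factor $1-e^{-d/(d+1)}$.
\end{corollary}

\section{Bi-criterion lower bound}\label{sec:lower}

The factor $1-e^{-\alpha\beta}$ of Theorem~\ref{th:exact} cannot be improved for any $\beta$. For $\beta=1$, the next theorem is the oracle counterpart of the hardness result of~\cite{RSS15}.

\begin{theorem}\label{th:lower}
Fix $\beta\ge1$ and $\epsilon>0$. Suppose that a possibly randomized algorithm always returns a solution of cost at most $\beta k$, and that its expected value is at least $(1-e^{-\alpha\beta}+\epsilon)\OPT$ on every instance. Then it makes $2^{\Omega(N^{1/4})}$ oracle calls in the worst case.
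\end{theorem}
\begin{proof}
Fix a small $\sigma\in(0,\frac12)$ and put $\Lambda=\ln(1/\sigma)$. Let $\psi(x)=e^{-x}$ for $x\le\sigma$, and $\psi(x)=e^{-\sigma}\max\{0,1+\sigma-x\}$ for $x>\sigma$. This function is convex, nonincreasing, and satisfies $0\le\psi(x)\le e^{-x}$. For $x,y,t\ge0$ define
\[
\Gamma(x,y)=\min\{1-\sigma,\ 1-\psi(x)e^{-y}\},\qquad\Gamma_0(t)=\min\{1-\sigma,\ 1-e^{-t}\}.
\]
Then $\Gamma(x,y)=\Gamma_0(x+y)$ whenever $x\le\sigma$ or $x+y\ge\Lambda$. Moreover, if $x(\cdot)$ and $y(\cdot)$ are valuations, then so is $\Gamma(x(\cdot),y(\cdot))$. Indeed, $\psi(x(\cdot))$ and $e^{-y(\cdot)}$ are nonnegative, nonincreasing and supermodular, and hence so is their product.

Take $d^2$ bins, each with $d^2$ elements that can be assigned only to it, so that $N=d^4$. Assignments cost $1$, each bin costs $a=\lceil(e-2)d\rceil$, and $k=d(a+d)$. To \emph{mark} $d$ out of $d^2$ objects, split them into $d$ fixed groups of size $d$ and choose one object from each group, uniformly and independently. Mark $d$ elements in every bin, and mark $d$ bins.

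Let $z_s(Z)=\Gamma(x,y)$, where $dx$ and $dy$ are the numbers of marked and unmarked elements of $Z\cap U_s$. Let $f(Z)=\Gamma(x,y)$, where now $dx$ and $dy$ are the sums of $z_s(Z)$ over the marked and the unmarked bins. Then $f$ is a valuation. The marked elements of the marked bins form a feasible set. Since $\Gamma(1,0)=1-\sigma$, we get $\OPT\ge\Gamma(1-\sigma,0)\ge1-2\sigma$.

Compare $f$ with the following function, which does not depend on the marks:
\[
f_0(Z)=\Gamma_0\Bigl(\frac1d\sum_sz^0_s(Z)\Bigr),\qquad\text{where }z_s^0(Z)=\Gamma_0\bigl(|Z\cap U_s|/d\bigr).
\]
Suppose that $d^2$ objects have fixed weights in $[0,1]$ with total at most $d\Lambda$. Their marked weight $A$ is a sum of independent variables in $[0,1]$, and $\E A\le\Lambda$. Hence $\E\,e^A\le e^{2\Lambda}$ and $\Pr[A>\sigma d]\le e^{2\Lambda-\sigma d}$. For a fixed set $Z$, apply this in every bin with the indicator of $Z$ as weights, and once to the bins with weights $z^0_s(Z)$. Where the total weight exceeds $d\Lambda$, the functions $\Gamma$ and $\Gamma_0$ agree anyway. It follows that
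\[
\Pr[f(Z)\ne f_0(Z)]\le(d^2+1)e^{2\Lambda-\sigma d}.
\]
Fix the random bits of an algorithm that makes at most $e^{\sigma d/2}$ calls, and run it on $f_0$. With probability $1-o(1)$ over the marks, as $d\to\infty$, the functions $f$ and $f_0$ agree on all its queries and on its output $Z$. In that event it returns the same set $Z$ on $f$.

The tangent at $t=1$ gives $1-e^{-t}\le(e-2+t)/e$ for all $t$. Hence $z^0_s(Z)\le c(Z\cap U_s)/(ed)$ for every bin, and
\[
\frac1d\sum_sz_s^0(Z)\le\frac{\beta k}{ed^2}=\alpha\beta+o(1).
\]
As $f\le1$, the expected value of the output is at most $1-e^{-\alpha\beta}+o(1)$ for some choice of the marks. For small $\sigma$ and all large $d$, this is less than $(1-e^{-\alpha\beta}+\epsilon)(1-2\sigma)$.
\end{proof}

\section{Conclusion}

The best constant approximation factor for GBSM is $\rho=1-e^{-(1-1/e)}$. It can be approached in deterministic linear time and attained in deterministic polynomial time. Both algorithms use only the fact that $f$ is monotone and submodular on pairs. They therefore also handle such profit functions when the contribution of an element depends on its bin, an extension proposed in~\cite{CDMV18}.

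Two questions remain open. The constant in Theorem~\ref{th:linear} is exponential in a power of $1/\epsilon$, and we do not know whether it can be made polynomial. We also do not know whether the factor $\rho$ itself can be attained in nearly linear time.

\begin{thebibliography}{99}\small
\bibitem{BPRSS16} A.~Badanidiyuru, C.~Papadimitriou, A.~Rubinstein, L.~Seeman, and Y.~Singer. Locally adaptive optimization: Adaptive seeding for monotone submodular functions. In \emph{SODA}, 2016.
\bibitem{BV14} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. In \emph{SODA}, 2014.
\bibitem{CDMV18} F.~Cellinese, G.~D'Angelo, G.~Monaco, and Y.~Velaj. Generalized budgeted submodular set function maximization. In \emph{MFCS}, LIPIcs 117, 31:1--31:14, 2018. arXiv:1808.03085. Journal version in \emph{Information and Computation}, 2021.
\bibitem{CK08} R.~Cohen and L.~Katzir. The generalized maximum coverage problem. \emph{Information Processing Letters}, 108, 2008.
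\bibitem{EN19} A.~Ene and H.~L. Nguyen. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. In \emph{ICALP}, 2019. arXiv:1709.09767.
\bibitem{Faster26} Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.
\bibitem{F98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45, 1998.
\bibitem{FNS23} M.~Feldman, Z.~Nutov, and E.~Shoham. Practical budgeted submodular maximization. \emph{Algorithmica}, 85, 2023. arXiv:2007.04937.
\bibitem{HFWK19} C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In \emph{ICML}, 2019.
\bibitem{JYY21} T.~Jin, Y.~Yang, R.~Yang, J.~Shi, K.~Huang, and X.~Xiao. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. \emph{PVLDB}, 14, 2021.
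\bibitem{KMN99} S.~Khuller, A.~Moss, and J.~Naor. The budgeted maximum coverage problem. \emph{Information Processing Letters}, 70, 1999.
\bibitem{K21} A.~Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. In \emph{AISTATS}, 2021.
\bibitem{LFKK22} W.~Li, M.~Feldman, E.~Kazemi, and A.~Karbasi. Submodular maximization in clean linear time. In \emph{NeurIPS}, 2022. Numbering as in arXiv:2006.09327.
\bibitem{NW78} G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 3, 1978.
\bibitem{NWF78} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions~I. \emph{Mathematical Programming}, 14, 1978.
\bibitem{RSS15} A.~Rubinstein, L.~Seeman, and Y.~Singer. Approximability of adaptive seeding under knapsack constraints. In \emph{EC}, 2015.
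\bibitem{SS13} L.~Seeman and Y.~Singer. Adaptive seeding in social networks. In \emph{FOCS}, 2013.
\bibitem{S04} M.~Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Operations Research Letters}, 32, 2004.
\bibitem{SVW17} M.~Sviridenko, J.~Vondr\'ak, and J.~Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Mathematics of Operations Research}, 42, 2017.
\bibitem{V13} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42, 2013.
\bibitem{ZBP24} Y.~Zhu, S.~Basu, and A.~Pavan. Regularized unconstrained weakly submodular maximization. arXiv:2408.04620, 2024.
\end{thebibliography}

\end{document}
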